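\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Real}{\mathfrak{R}}
\newcommand{\Param}{\mathfrak{P}}
\setlist[enumerate]{label=\textup{(\alph*)},leftmargin=2.4em,itemsep=2pt}

\title{\bfseries Residual neural networks for semilinear heat equations with ridge data:
linear cost in the dimension and sharp accuracy exponents}
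\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Mukhammadiev and Salimova proved that residual neural networks (ResNets) with
$C_\xi d^{4+\xi}\eps^{-(3+\xi)}$ parameters approximate, with $L^2$-error $\eps$, solutions of
$d$-dimensional semilinear heat equations whose nonlinearity is a Lipschitz truncation and whose
initial condition is a sum of $J$ ridge functions. Under weaker hypotheses we lower this bound to
$(J+1)d+C_\xi\eps^{-(\gamma+\xi)}$, where $\gamma=\max\{1/6,\,2J/(J+12)\}$ and $\xi>0$ is arbitrary.
In two cases we obtain an exponent which does not depend on $J$. For initial conditions that are
monotone in a cone of directions one can take $\gamma=1/6$, and we prove a matching lower bound for
piecewise polynomial activations. For piecewise smooth nonlinearities one can take $\gamma=0$,
although the solution need not be three times continuously differentiable. The proofs use a
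localized multilevel Picard estimator, the smoothness of the level sets of the solution, and
piecewise polynomial approximation of Picard iterates on semialgebraic partitions.
\end{abstract}

\section{Introduction}

\subsection{The problem and the main result}

Once a class of high-dimensional partial differential equations (PDEs) is known to admit neural
network approximations of polynomial size, it is natural to ask for the true exponents. Let
$T\in(0,\infty)$, let $f\colon\R\to\R$ be Lipschitz continuous, and consider the equation
\begin{equation}\label{eq:pde}
 \partial_tu=\tfrac12\Delta u+f(u)\quad\text{on }(0,T]\times\R^d,\qquad u(0,\cdot)=g.
\end{equation}
We study initial conditions of the form
\begin{equation}\label{eq:ridge}
 g(x)=G\big(\langle\alpha_1,x\rangle,\dots,\langle\alpha_J,x\rangle\big),
\end{equation}
where $J\in\N$ is fixed, $G$ is bounded and continuous, and $\alpha_1,\dots,\alpha_J\in\R^d$ are
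arbitrary.

Mukhammadiev \& Salimova~\cite[Theorem~5.1]{MS} showed that residual neural networks (ResNets)
overcome the curse of dimensionality for~\eqref{eq:pde}. The quantitative part of their theorem
treats sigmoidal activations, nonlinearities which are constant near $\pm\infty$, and ridge sums,
that is, $G(y)=\sum_{j}\phi_j(y_j)$ with Lipschitz profiles $\phi_j$ of finite variation. It states
that, for every $\xi>0$, at most $C_\xi d^{4+\xi}\eps^{-(3+\xi)}$ parameters are needed to approximate
$u(T,\cdot)$ in $L^2([0,1]^d)$ with error $\eps$. Sharper exponents are listed as an open problem
in~\cite[Section~7]{MS}.

Our main result, Theorem~\ref{thm:main} below, replaces this bound by
\[
 (J+1)\,d+C_\xi\,\eps^{-(\gamma+\xi)},\qquad
 \gamma=\begin{cases}
  \max\{\tfrac16,\tfrac{2J}{J+12}\}&\text{for all such $f$ and $g$},\\[2pt]
  \tfrac16&\text{if $g$ is monotone in a cone of directions},\\[2pt]
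  0&\text{if $f$ is piecewise smooth}.
 \end{cases}
\]
The first case contains all data admitted in~\cite[Theorem~5.1(ii)]{MS}. The second contains the
sums of nondecreasing ridge functions with nonnegative weights. The third contains the truncated
Allen--Cahn and Fisher--KPP nonlinearities and all piecewise linear ones.
Theorem~\ref{thm:lower} shows that piecewise polynomial activations require
$\max\{2d,c\,\eps^{-1/6}\}$ parameters, already for one monotone ridge function. For these
activations the worst-case number of parameters for monotone data is therefore
$d+\eps^{-1/6+o(1)}$ up to a constant factor, whatever the value of $J$.

The term $(J+1)d$ comes from an elementary reduction to $J$ space variables. The work lies in the
exponent of $\eps$. The reduced solution has in general no more than three derivatives, even for
piecewise linear $f$. The optimal rates for H\"older classes~\cite{YZ,LSYZ} thus lead to the exponent
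$J/6$. This is the right value for $J=1$, but it grows without bound with $J$.

Like the result of~\cite{MS}, ours concerns expressivity and places no restriction on the weights
(see Remark~\ref{rem:weights}). The constants depend on $J$. We do not claim that the first value of
$\gamma$ is optimal for $J\ge2$, and we do not treat the abstract data of~\cite[Theorem~5.1(i)]{MS}.

\subsection{Rigorous approximation results for semilinear PDEs}

Most polynomial size bounds for semilinear PDEs rest on the multilevel Picard (MLP) approximations of
E et al.~\cite{EHJK} and Hutzenthaler et al.~\cite{HJKNW}. Hutzenthaler et al.~\cite{HJKN} converted
these approximations into ReLU networks for~\eqref{eq:pde}, and Ackermann et al.~\cite{AJKKP} treated
$L^p$-errors and further activations. Neufeld \& Nguyen~\cite{NN} recently extended the polynomial
bound of~\cite{MS} to gradient-dependent nonlinearities, and Liu \& Yang~\cite{LY} obtained polynomial
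bounds for finite symbolic expressions. These works allow data which depend on all $d$ variables in
an essential way. They emulate a Monte Carlo estimator sample by sample, so the resulting exponent
of $\eps^{-1}$ is at least $2$.

In a fixed dimension, Schaeffer~\cite{Sch} separates the cost of approximating the solution operator
of a semilinear PDE into a term for the nonlinearity and a term for the data. The exponent of the
second term is proportional to the space dimension. He also proves lower bounds for weights which
depend continuously on the nonlinearity. Our lower bound needs no continuity hypothesis. It embeds
a ball of $C^3$ into the set of stationary solutions and then counts sign patterns in the usual way
(cf., e.g., Siegel~\cite{Siegel}).

\subsection{Residual networks and the method of proof}

ResNets are due to He et al.~\cite{He}. We use the formalism and the parameter count of Baggenstos
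\& Salimova~\cite{BS} and of~\cite{MS}. In~\cite{MS} the shortcuts carry the space variable and an
accumulator. Here they carry the registers of a straight-line program. Tables are stored by the bit
extraction technique of Bartlett et al.~\cite{BMM}, as in~\cite{YZ,LSYZ}.

All three upper bounds are proved on small cubes. There the solution is the sum of a smooth function,
which can be stored, and a strongly contractive nonlinear term (Lemma~\ref{lem:local}). For general
data we compute the nonlinear term by an MLP estimator with boundedly many levels. The combination
of a stored main part with multilevel sampling is familiar from linear integral equations; see
Heinrich~\cite{Heinrich}.

For monotone data we store the level sets of the solution in place of its values. The level sets are
smooth for every Lipschitz $f$, so that only one variable needs a fine grid. For elliptic equations
this smoothness was shown by Nadirashvili~\cite{Nad} and Koch \& Nadirashvili~\cite{KN}; a parabolic
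use of the underlying hodograph transform can be found in~\cite{SUW}. Lemma~\ref{lem:level} supplies
parabolic estimates which remain uniform when the gradient is small.

For piecewise smooth $f$ we show that the local Picard iterates are close to piecewise polynomials
with few semialgebraic pieces (Lemma~\ref{lem:list}). Fast network approximation of functions
definable in an o-minimal structure is studied by Kinn \& Petersen~\cite{KP}. We do not know the
iterates to be definable, and we use an approximate notion which is preserved by integration. One
step adapts the root-finding idea of Je\v r\'abek~\cite{Jer}.

\section{A calculus of residual networks and programs}\label{sec:calculus}

In this section we fix the network model and reduce the construction of ResNets to that of programs.

\paragraph{Notation conventions.}
We write $|\cdot|$ for the Euclidean norm, $(P_t)_{t\ge0}$ for the semigroup generated by
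$\frac12\Delta$, and $D_\rho=[-\rho,0]\times[-\rho,\rho]^J$. Boxes are compact and parallel to the axes,
and smooth means $C^\infty$. A \emph{$b$-bit number} is an element of $2^{-b}\Z\cap(-2^b,2^b)$, and
$[x]_b=2^{-b}\lfloor2^bx\rfloor$.

\subsection{Residual neural networks (ResNets)}

\begin{definition}[ResNets, cf.~{\cite[Section~2]{MS}}]
Let $a\in C(\R,\R)$ act componentwise on vectors. A feedforward network $\theta$ of architecture
$(l_0,\dots,l_k)$ is a tuple of affine maps $A_i\colon\R^{l_{i-1}}\to\R^{l_i}$. It has
$\mathcal P(\theta)=\sum_il_i(l_{i-1}+1)$ parameters and the realization
$\mathcal R_a\theta=A_k\circ a\circ\dots\circ a\circ A_1$. A ResNet $\Psi$ is a finite sequence of
blocks $(\Gamma_i,\theta_i)$, each with a shortcut $\Gamma_i\in\R^{d_i\times d_{i-1}}$ and a feedforward
branch $\theta_i$ from $\R^{d_{i-1}}$ to $\R^{d_i}$. Its realization $\Real_a\Psi$ is the composition
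of the maps $x\mapsto\Gamma_ix+(\mathcal R_a\theta_i)(x)$, and its parameter count is
$\Param(\Psi)=\sum_i(\mathcal P(\theta_i)+d_id_{i-1})$.
\end{definition}

\begin{definition}[Sigmoidal activations]
We call $a\in C(\R,\R)$ \emph{sigmoidal} if it has distinct finite limits $a(\pm\infty)$ and a nonzero
derivative at some point $r_0\in\R$.
\end{definition}

Every admissible sigmoidal activation of~\cite[Lemma~4.3]{MS} has these properties.

\subsection{Programs}

\begin{definition}[Programs]
A \emph{program} with $W$ registers and length $\ell$ is a composition of $\ell$ instructions
$\R^W\to\R^W$. An instruction is either an affine map or a \emph{gate}
$x_k\leftarrow x_i\one_{\{x_j\ge0\}}$, which leaves the other registers unchanged. An input from $\R^m$,
$m\le W$, is placed in the first $m$ registers, the others start at zero, and the output is the final
value of the first register.
\end{definition}

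\begin{lemma}[From programs to ResNets]\label{lem:compile}
Let $a$ be sigmoidal, let $\Pi\colon\R^m\to\R$ be a bounded function computed by a program with $W$
registers and length $\ell\ge1$, let $\Lambda\colon\R^d\to\R^m$ be affine, and let $\nu$ be a Borel
probability measure on $\R^d$. Then for every $\delta>0$ there is a ResNet $\Psi$ with
\[
 \|\Real_a\Psi-\Pi\circ\Lambda\|_{L^2(\nu)}\le\delta,\qquad \Param(\Psi)\le(m+1)d+CW^2\ell,
\]
where $C$ is a universal constant.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compile}]
The first block realizes $\Lambda$. Its shortcut is the linear part of $\Lambda$, and its branch is a
constant of architecture $(d,1,m)$, so it has $(m+1)d+2m+1$ parameters. The second block pads the
state with zeros to dimension $W+1$. Let $\mathcal B$ be the set of maps realized by one block with
a branch of architecture $(W+1,2,W+1)$. It contains all affine maps, and each such block has
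$O(W^2)$ parameters. Let $\mathcal C_n$ be the closure, for convergence in $\nu$-measure, of the set of
maps $x\mapsto(B_n\circ\dots\circ B_1)(\Lambda x,0)$ with $B_1,\dots,B_n\in\mathcal B$.

Let $F\in\mathcal C_n$. The set of Borel maps $\Phi$ with $\Phi\circ F\in\mathcal C_{n+1}$ contains
$\mathcal B$, because continuous maps preserve convergence in measure. It is closed under limits
which hold pointwise on the range of $F$, because $\mathcal C_{n+1}$ is closed. A gate is obtained
from two maps of this kind. The first is
\[
 x_{W+1}\leftarrow\one_{\{x_j\ge0\}}
 =\lim_{N\to\infty}\frac{a(N^2x_j+N)-a(-\infty)}{a(+\infty)-a(-\infty)}.
\]
The second, on the set where $x_{W+1}\in\{0,1\}$, is
\[
 x_k\leftarrow x_ix_{W+1}=\lim_{\tau\to0}\lim_{N\to\infty}
 \frac{a(r_0+\tau x_i-N(1-x_{W+1}))-a(r_0-N(1-x_{W+1}))}{\tau a'(r_0)}.
\]
Hence $\Pi\circ\Lambda$ is the first coordinate of an element of $\mathcal C_{2\ell}$.

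The last block has zero shortcut and realizes
$x\mapsto(a(r_0+\tau x_1)-a(r_0))/(\tau a'(r_0))$. For small $\tau$ this differs from $x_1$ by at most
$\delta/2$ whenever $|x_1|\le\sup|\Pi|$. It is bounded and continuous, so it turns convergence in
measure into convergence in $L^2(\nu)$. This proves the assertion.
\end{proof}

\begin{lemma}[Elementary programs]\label{lem:prog}
Let $b,S\in\N$ and $i\in\{0,\dots,S-1\}$. The following tasks can be carried out with a bounded number
of auxiliary registers.
\begin{enumerate}
\item Given $|x|<2^b$ and $y\in\R$, compute $\lfloor x\rfloor$, $[x]_b$, and the exact product $[x]_b\,y$,
in length $O(b)$.
\item Given $i$, select the $i$th of $S$ real constants or registers, in length $O(S)$.
\item Given $i$ and one real number which encodes a list of $S$ $b$-bit numbers (the \emph{word} of
the list), return the $i$th entry, in length $O(bS)$.
\item Given $i$, return the $i$th entry of a fixed list of $S$ $b$-bit numbers, in length $O(b\sqrt S)$.
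\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:prog}]
For $t\in[0,1)$, the steps $\beta\leftarrow\one_{\{2t-1\ge0\}}$ and $t\leftarrow2t-\beta$ split off the
leading binary digit $\beta$, and $\beta y=y\one_{\{\beta-1\ge0\}}$. The numbers $\lfloor x\rfloor$ and
$[x]_b$ are affine functions of the first $2b+1$ digits of $2^{-b-1}x+\frac12$. This gives~(a).
For~(b), accumulate the terms $y_j\one_{\{i\ge j\}}-y_j\one_{\{i\ge j+1\}}$. For~(c), form the word by
concatenating the $2b+1$ digits of all entries. Decode the entries one at a time and accumulate as
in~(b). For~(d), cut the list into sublists of length $\lceil\sqrt S\rceil$. Divide $i$ by this length
with remainder using~(a), select the word of the right sublist by~(b), and read it by~(c).
\end{proof}

By~(a), a polynomial of bounded degree in boundedly many variables, with bounded coefficients held
in registers, can be evaluated on a bounded set with error $O(2^{-b})$ in length $O(b)$. Maxima,
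minima, comparisons, and Boolean operations take length $O(1)$.

\section{Semilinear heat equations and local approximations}\label{sec:pde}

This section collects what we need about the equation in $J$ space variables. The proofs of its three
lemmas are given in Appendices~\ref{app:pde} and~\ref{app:list}.

\begin{setting}[The reduced equation]\label{set}
Let $J\in\N$ and $T,L,B\in(0,\infty)$, let $f\colon\R\to\R$ satisfy $\Lip(f)\le L$ and $|f(0)|\le B$, and
let $G\in C(\R^J,[-B,B])$. Let $v\in C([0,\infty)\times\R^J,\R)$ be the unique solution of
\begin{equation}\label{eq:mild}
 v(t)=P_tG+\int_0^tP_{t-s}f(v(s))\,ds
\end{equation}
which is bounded on bounded time intervals. Fix $\xi\in(0,1/(J+12)]$. The letter $C$ denotes constants
which depend only on $T,L,B,J,\xi$, unless a further dependence is stated. The accuracy $\eps>0$ is
assumed to lie below a threshold with the same dependence.
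\end{setting}

Gr\"onwall's inequality gives $|v|\le B_*:=e^{LT}(1+T)B$ on $[0,T]\times\R^J$. The estimate
$\|\nabla P_t\varphi\|_\infty\le t^{-1/2}\|\varphi\|_\infty$ then bounds $\nabla v$ for $t\in[T/2,T]$.
Restarting~\eqref{eq:mild} at the earlier of two times, we obtain
\begin{equation}\label{eq:holder}
 |v(t,z)-v(t',z')|\le C\big(|t-t'|^{1/2}+|z-z'|\big)\qquad(t,t'\in[T/2,T],\ z,z'\in\R^J).
\end{equation}

\begin{definition}[Two classes of data]
Let $\vartheta\in(0,1]$ and let $e$ be a unit vector. A function $g$ is \emph{$\vartheta$-monotone} with
axis $e$ if $t\mapsto g(x+te')$ is nondecreasing for all $x$ and all $e'$ with $|e'-e|\le\vartheta$. A
function $f\in C(\R,\R)$ is \emph{piecewise smooth} if every compact interval is a finite union of
closed intervals on each of which $f$ is smooth up to the endpoints.
\end{definition}

\subsection{Three quantitative inputs}

\begin{lemma}[Local fixed-point equation]\label{lem:local}
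There are a box $Q_0\subset\R^{J+1}$ and smooth maps $\kappa\colon Q_0\to[0,\infty)$ and
$Z\colon Q_0\to[0,1]\times[-1,1]^J$ with $0<\int\kappa\le1$, all depending only on $J$, such that the
following holds in Setting~\ref{set}. Let $n\in\N$, $r>0$ with $(n+1)r^2\le T/2$, $z_0\in\R^J$, and
$w(t,y)=v(T+r^2t,z_0+ry)$. Then
\begin{equation}\label{eq:local}
 w(\zeta)=h(\zeta)+r^2\int_{Q_0}\kappa(\sigma)\,f\big(w(\zeta-Z(\sigma))\big)\,d\sigma\qquad(\zeta\in D_n),
\end{equation}
where $h$ is smooth and $\|h\|_{C^k(D_n)}\le C_{k,J}B_*$ for every $k\in\N$.
\end{lemma}

Note that $\zeta\in D_l$ implies $\zeta-Z(\sigma)\in D_{l+1}$. In the next lemma we write
$y=(y',y_J)$ with $y'\in\R^{J-1}$. The variable $s$ labels the level sets.

\begin{lemma}[Level sets]\label{lem:level}
In Setting~\ref{set}, let $G$ be $\vartheta$-monotone with axis $e_J$, and let the constants also depend
on $\vartheta$. There are constants $0<\rho'\le\rho\le1$ with the following property. For $r=\eps^{2\xi}$
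and every $z_0\in\R^J$ there are $v_0,v_1\in[-C,C]$ and a smooth function $\psi=\psi(y',s)$ on
$[-\rho,\rho]^J$ such that
\begin{enumerate}
\item $\partial_s\psi\ge1/C$, $\sup_{y'}\|\psi(y',\cdot)\|_{C^{2,1-\xi}}\le C$, and
$|\partial_{y_i}^k\psi|\le C_k$ for all $i<J$ and $k\in\N$;
\item for every $y\in[-\rho',\rho']^J$ there is $s\in[-\rho,\rho]$ with $\psi(y',s)=y_J$ and
\[
 |v(T,z_0+ry)-v_0-v_1s|\le C\eps.
\]
\end{enumerate}
\end{lemma}

The third input concerns functions whose graphs lie close to the union of a few polynomial graphs.

\begin{definition}[Listable families]
Let $Q\subset\R^m$ be a box. A uniformly bounded set $\mathcal F\subset C(Q,\R)$ is \emph{listable} if for
every $\eta>0$ there is $K\in\N$ with the following property. For all $F\in\mathcal F$ and
$\delta\in(0,\frac12]$ there is a set $\mathcal Q$ of at most $K\delta^{-\eta}$ real polynomials, of degree
at most $K$ and with coefficients of modulus at most $\delta^{-K}$, such that
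\[
 \min_{q\in\mathcal Q}|F(x)-q(x)|\le\delta\qquad(x\in Q).
\]
\end{definition}

\begin{lemma}[Calculus of listable families]\label{lem:list}
Let $Q\subset\R^m$ be a box.
\begin{enumerate}
\item A family which is bounded in $C^k(Q)$ for every $k$ is listable.
\item The pairwise sums and the pairwise products of two listable families on $Q$ form listable families.
If $\mathcal F$ is listable and $f$ is piecewise smooth, then $\{f\circ F:F\in\mathcal F\}$ is listable.
\item If $m\ge2$, integrating the members of a listable family over one coordinate gives a listable family.
\item If $\mathcal F$ is listable and $\eta>0$, there is $K$ with the following property. For all
$F\in\mathcal F$ and $\eps\in(0,1]$, the box $Q$ can be partitioned into at most $K\eps^{-\eta}$ sets, on
each of which $F$ is within $\eps$ of a polynomial of degree at most $K$. Each set is described by a
Boolean formula of length at most $K\eps^{-\eta}$ in polynomial inequalities of degree at most $K$.
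\end{enumerate}
\end{lemma}

\section{Representation of the local approximations by programs}\label{sec:repr}

We now construct one program for each of the three exponents. Assume Setting~\ref{set} throughout
this section, and put
\[
 R=(\ln(1/\eps))^2,\qquad \gamma_J=\max\{\tfrac16,\tfrac{2J}{J+12}\}.
\]
We write $X\preceq Y$ if $X\le C\eps^{-c\xi}Y$ for some $c$ which depends only on $J$. A program has
\emph{cost} $\preceq Y$ if it has $\preceq1$ registers and length $\preceq Y$. Numbers stored in tables
and words are rounded to $b$-bit numbers. Here $b=O(\ln(1/\eps))$ is so large that $2^{-b}\le\eps$ and
that all indices and stored numbers have modulus less than $2^b$.

Each construction covers $[-R,R]^J$ by a grid of half-open cubes. The program starts by computing,
with Lemma~\ref{lem:prog}(a), the index of the cube which contains the input and the local coordinate
$y$ of the input in that cube.

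\subsection{General data}

\begin{proposition}[Localized MLP approximation]\label{prop:general}
For every Borel probability measure $\mu$ on $\R^J$ there is a program $\Pi$ of cost
$\preceq\eps^{-\gamma_J}$ with $\int_{[-R,R]^J}|\Pi-v(T,\cdot)|^2\,d\mu\le C\eps^2$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $r=\eps^{1/3}$ if $J=1$ and $r=\eps^{4/(J+12)}$ if $J\ge2$. Let $M=\lceil\eps^{-\xi}\rceil$, and let
$n$ be the least positive integer with $r^3M^{-(n-1)/2}\le\eps$. Then $n\le2+2/\xi$, and $n=1$ if $J=1$.
Since $r^2\le M^{-1/2}$ for small $\eps$, the minimality of $n$ gives
\begin{equation}\label{eq:levels}
 M^n\le M^2(r^3/\eps)^2,\qquad
 \eps\le r^3M^{-(l-1)/2}\le rM^{-l/2}\quad(1\le l<n).
\end{equation}

\emph{Step 1: Local data.} Cover $[-R,R]^J$ by $\preceq r^{-J}$ cubes $z_0+r[0,1)^J$. Fix one of them,
and let $w,h$ be as in Lemma~\ref{lem:local}. Divide $D_n$ into $\preceq1$ cubes of side at most
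$\eps^\xi$, and replace $h$ on each by a Taylor polynomial of degree $\lceil1/\xi\rceil$. Rounding the
coefficients and evaluating as described after Lemma~\ref{lem:prog} gives a Borel function $\tilde h$
with $|\tilde h-h|\le C\eps$ on $D_n$.

By~\eqref{eq:holder} there is an integer $j_0$ with $|j_0|\le C/r$ such that $w(D_{n+1})$ lies in
$I=[(j_0-C)r,(j_0+C)r]$. For $0\le l<n$ divide $I$ into $\lceil M^{l/2}\rceil$ equal pieces. Let $f_l(s)$
be the rounded value of $f$ at the midpoint of the piece which contains the projection of $s$ onto $I$.
Then $f_0$ is constant, $f_l$ depends on the cube only through $j_0$, and
\begin{equation}\label{eq:fl}
 |f_l(s)-f(s')|\le L|s-s'|+CrM^{-l/2}\qquad(s\in\R,\ s'\in I).
\end{equation}

\emph{Step 2: The estimator.} Let $\lambda=r^2\int\kappa\le r^2$, and let $X=Z(\sigma)$, where $\sigma$ is
random with density proportional to $\kappa$. Then~\eqref{eq:local} reads
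$w(\zeta)=h(\zeta)+\lambda\E[f(w(\zeta-X))]$. Put $Y_0=f_0$. For $1\le l\le n$ define random fields on
$D_{n+1-l}$ by
\begin{equation}\label{eq:mlp}
 U_l(\zeta)=\tilde h(\zeta)+\lambda Y_0+\sum_{k=1}^{l-1}\frac{\lambda}{M^{l-k}}\sum_{j=1}^{M^{l-k}}
 \big(Y_k^{k,j}-Y_{k-1}^{k,j}\big)(\zeta-X^{k,j}),
\end{equation}
and put $Y_l=f_l(U_l)$ if $l<n$. Here $Y_k^{k,j}$, $Y_{k-1}^{k,j}$, and $X^{k,j}$ are mutually independent
copies of $Y_k$, $Y_{k-1}$, and $X$.

Let $e_l=\sup_{\zeta\in D_{n+1-l}}\|Y_l(\zeta)-f(w(\zeta))\|_{L^2}$, so that $e_0\le Cr$. The expectations
in~\eqref{eq:mlp} telescope to $\tilde h(\zeta)+\lambda\E[Y_{l-1}(\zeta-X)]$. Estimating the bias and the
standard deviation separately, we find
\[
 \|U_l(\zeta)-w(\zeta)\|_{L^2}\le C\eps+r^2e_{l-1}+r^2\sum_{k=1}^{l-1}M^{-(l-k)/2}(e_k+e_{k-1}).
\]
If $e_k\le CrM^{-k/2}$ for all $k<l$, the right-hand side is at most $C(\eps+r^3M^{-(l-1)/2})$. For $l<n$,
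\eqref{eq:levels} and~\eqref{eq:fl} then give $e_l\le CrM^{-l/2}$. The constant is enlarged at most
$n\le2+2/\xi$ times in this induction. For $l=n$ we obtain $\|U_n(0,y)-v(T,z_0+ry)\|_{L^2}\le C\eps$ for
all $y\in[0,1)^J$.

Use the same copies of $X$ for all cubes. By Tonelli's theorem, some realization of these copies has
squared error at most $C\eps^2$ in $L^2([-R,R]^J,\mu)$. We fix this realization.

\emph{Step 3: The program.} The program loads $j_0$, $f_0$, and the $\preceq1$ coefficients of $\tilde h$
into registers. By Lemma~\ref{lem:prog}(d) this takes length $\preceq r^{-J/2}$. If $n\ge2$, it also loads
the words of the value lists of $f_1,\dots,f_{n-1}$, selecting them according to $j_0$ by
Lemma~\ref{lem:prog}(b). This takes length at most $C/r\le Cr^{-J/2}$, since $J\ge2$ in that case.

After this preparation, one evaluation of $\tilde h$ takes length $\preceq1$ by Lemma~\ref{lem:prog}(a),(b),
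and one evaluation of $f_k$ takes length $\preceq M^{k/2}$ by Lemma~\ref{lem:prog}(c). Evaluate~\eqref{eq:mlp}
recursively, keeping one point and one accumulator per level. The lengths $\ell_l$ needed for $U_l$
satisfy, with $\ell_0=0$ and some $A\preceq1$,
\[
 \ell_l\le A+\sum_{k=1}^{l-1}M^{l-k}\big(\ell_k+\ell_{k-1}+AM^{k/2}\big).
\]
Hence $\ell_n\le CAM^n$. By~\eqref{eq:levels} the total cost is
$\preceq r^{-J/2}+(r^3/\eps)^2\le2\eps^{-\gamma_J}$.
\end{proof}

\subsection{Monotone data}

\begin{proposition}[Inversion of the level sets]\label{prop:monotone}
Let $G$ be $\vartheta$-monotone with axis $e_J$, and let the constants also depend on $\vartheta$. Then
there is a program $\Pi$ of cost $\preceq\eps^{-1/6}$ with $|\Pi-v(T,\cdot)|\le C\eps$ on $[-R,R]^J$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
In the notation of Lemma~\ref{lem:level}, cover $[-R,R]^J$ by $\preceq1$ cubes $z_0+r[0,\rho')^J$. For each
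cube we interpolate $\psi$ by a tensor product $I_1\cdots I_J$ of piecewise Lagrange operators. In the
variables $y'$ we use degree $\lceil1/\xi\rceil$ and a mesh of order $\eps^\xi$. In the variable $s$ we use
degree $2$ and a mesh of order $\eps^{1/(3-\xi)}$. These operators have norm at most $C$ for the
supremum norm, so Lemma~\ref{lem:level}(a) gives
\[
 \|\psi-I_1\cdots I_J\psi\|_\infty\le\sum_{i=1}^J\|I_1\cdots I_{i-1}(\psi-I_i\psi)\|_\infty\le C\eps.
\]
In the rescaled coordinates of the mesh cells, the interpolating polynomials have coefficients bounded
by $C$. The coefficients for all cubes form a table with $\preceq\eps^{-1/3}$ entries. By
Lemma~\ref{lem:prog}, a function $\tilde\psi$ with $|\tilde\psi-\psi|\le C\eps$ can therefore be evaluated
at cost $\preceq\eps^{-1/6}$.

Let $s$ be the number associated with the local coordinate $y$ in Lemma~\ref{lem:level}(b). The program
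starts from $[s_-,s_+]=[-\rho,\rho]$ and performs $b$ bisection steps. In each step the midpoint $\bar s$
replaces $s_-$ if $\tilde\psi(y',\bar s)\le y_J$, and it replaces $s_+$ otherwise. Since
$\partial_s\psi\ge1/C$, the first alternative implies $\bar s\le s+C\eps$ and the second implies
$\bar s\ge s-C\eps$. Thus $s_--C\eps\le s\le s_++C\eps$ holds throughout, and $|s_--s|\le C\eps$ at the
end. The program returns $v_0+v_1s_-$, up to a rounding error of at most $C\eps$.
\end{proof}

\subsection{Piecewise smooth nonlinearities}

\begin{proposition}[Piecewise polynomial approximation]\label{prop:smooth}
Let $f$ be piecewise smooth, and let the constants also depend on $f$. Then there is a program $\Pi$ of
cost $\preceq1$ with $|\Pi-v(T,\cdot)|\le C\eps$ on $[-R,R]^J$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Let $r=\eps^\xi$ and $n=\lceil1/\xi\rceil$, and cover $[-R,R]^J$ by $\preceq1$ cubes $z_0+r[0,1)^J$. For each
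cube let $w,h$ be as in Lemma~\ref{lem:local}. Define $w_0=0$ and, on $D_{n+1-l}$ for $1\le l\le n$,
\[
 w_l(\zeta)=h(\zeta)+r^2\int_{Q_0}\kappa(\sigma)f\big(w_{l-1}(\zeta-Z(\sigma))\big)\,d\sigma.
\]
Then $|w-w_n|\le(Lr^2)^nB_*\le C\eps$ on $D_1$. On the box $[0,1]^J\times Q_0^{\,n-l}$ put
\[
 F_l(y,\sigma_1,\dots,\sigma_{n-l})=w_l\big((0,y)-Z(\sigma_1)-\dots-Z(\sigma_{n-l})\big).
\]
For $l\ge1$ define $H_l$ by the same formula with $h$ in place of $w_l$. Then $F_0=0$ and
\[
 F_l=H_l+\int_{Q_0}r^2\kappa(\sigma)\,f\big(F_{l-1}(\,\cdot\,,\sigma)\big)\,d\sigma.
\]
Let $G$, $z_0$, and $\eps$ vary, and note that $n$ stays fixed. The functions $H_l$ and $r^2\kappa$ form
families which are bounded in every $C^k$. By Lemma~\ref{lem:list}(a)--(c) and induction on $l$, the
functions $F_l$ form a listable family. Apply Lemma~\ref{lem:list}(d) with $\eta=\xi$ to $F_n=w_n(0,\cdot)$.
It shows that, for every cube, $w(0,\cdot)$ is within $C\eps$ of a piecewise polynomial on $[0,1]^J$. There
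are $\preceq1$ pieces, they are described by formulas of length $\preceq1$, and all degrees are at most $C$.

The program replaces each local coordinate $y_i$ by $[y_i]_b$. By~\eqref{eq:holder} this changes $w(0,y)$
by at most $C\eps$. At the rounded point it computes all monomials of degree at most $C$ exactly, by
Lemma~\ref{lem:prog}(a). Any fixed real polynomial of that degree is then evaluated exactly by one affine
instruction. The program runs through all cubes and all pieces, evaluates the formulas, and selects the
value which belongs to the right cube and piece. Its cost is $\preceq1$.
\end{proof}

\section{Main theorem}\label{sec:main}

By the solution of~\eqref{eq:pde} we mean its unique bounded continuous mild solution. Every classical
solution of at most polynomial growth coincides with it; see~\cite[Setting~3.1]{MS}.

\begin{theorem}[Parameter bounds for semilinear heat equations with ridge data]\label{thm:main}
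Let $T,L,B,\xi\in(0,\infty)$ and $J,d\in\N$, and let $a$ be sigmoidal. Let $f\colon\R\to\R$ satisfy
$\Lip(f)\le L$ and $|f(0)|\le B$, let $g$ be given by~\eqref{eq:ridge} with $G\in C(\R^J,[-B,B])$, and let
$u$ be the solution of~\eqref{eq:pde}. In each of the cases below there is $C\in(0,\infty)$ such that for
every $\eps\in(0,1]$ some ResNet $\Psi$ satisfies
\[
 \Big[\int_{[0,1]^d}|u(T,x)-(\Real_a\Psi)(x)|^2\,dx\Big]^{1/2}\le\eps,\qquad
 \Param(\Psi)\le(J+1)\,d+C\eps^{-(\gamma+\xi)}.
\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item Without further hypotheses, $\gamma=\max\{\frac16,\frac{2J}{J+12}\}$, and $C$ depends only on $T,L,B,J,\xi$.
\item If $g$ is $\vartheta$-monotone, then $\gamma=\frac16$, and $C$ depends only on $T,L,B,J,\xi,\vartheta$.
\item If $f$ is piecewise smooth, then $\gamma=0$, and $C$ depends only on $T,L,B,J,\xi,f$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
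First, we reduce the dimension. Choose a subspace of $\R^d$ of dimension $m\in\{1,\dots,J\}$ which
contains all $\alpha_j$, and let the rows of $A\in\R^{m\times d}$ be an orthonormal basis of it. Put
\[
 x_0=(\tfrac12,\dots,\tfrac12),\qquad\Lambda x=A(x-x_0),\qquad G_0(z)=g(x_0+A^{\mathsf T}z).
\]
Then $g=G_0\circ\Lambda$. The matrix $A$ maps a standard Gaussian vector to a standard Gaussian vector, so
$P_t(\varphi\circ\Lambda)=(P_t\varphi)\circ\Lambda$ for bounded $\varphi$. By uniqueness, $u(t,x)=v(t,\Lambda x)$,
where $v$ is the function of Setting~\ref{set} with $(m,G_0)$ in place of $(J,G)$.

In case~(ii), let $e$ be the axis of $g$. If $|y-Ae|\le\vartheta$, then $e'=e+A^{\mathsf T}(y-Ae)$ satisfies
$|e'-e|\le\vartheta$ and $Ae'=y$. Hence $G_0$ is nondecreasing in the direction $y$. If $Ae=0$, then $G_0$ is
constant. Otherwise $0<|Ae|\le1$, and $G_0$ is $\vartheta$-monotone with axis $Ae/|Ae|$. After a change of
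the orthonormal basis we may therefore assume that $G_0$ is $\vartheta$-monotone with axis $e_m$.

Next, we estimate the error. Let $\mu$ be the image under $\Lambda$ of the Lebesgue measure on $[0,1]^d$.
The rows of $A$ are unit vectors, so Hoeffding's inequality gives, for small $\eps$,
\begin{equation}\label{eq:tail}
 \mu\big(\R^m\setminus[-R,R]^m\big)\le2me^{-2R^2}\le\eps^2.
\end{equation}
Take the program of Proposition~\ref{prop:general}, \ref{prop:monotone}, or~\ref{prop:smooth}, according to
the case, with a small $\xi'$ in place of $\xi$. Append the projection onto $[-B_*,B_*]$, which does not
increase the error, and call the result $\Pi$. By~\eqref{eq:tail},
$\|\Pi-v(T,\cdot)\|_{L^2(\mu)}\le C\eps$.

Finally, we count parameters. Since $\gamma_m\le\gamma_J$, Lemma~\ref{lem:compile} with $\delta=\eps$ yields
a ResNet with error at most $C\eps$ and at most $(J+1)d+C\eps^{-\gamma-c\xi'}$ parameters, where $c$ depends
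only on $J$. Choose $\xi'\le\xi/c$. Replacing $\eps$ by a small constant multiple of $\eps$ removes the
constant in the error bound and the smallness assumption on $\eps$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $a\in C(\R,\R)$ be piecewise polynomial with finitely many pieces. There is $c>0$, depending only on $a$,
with the following property. For all $T>0$, $d\in\N$, and $\eps\in(0,1]$ there are
\begin{itemize}
\item a function $f$ with $\Lip(f)\le3$ which vanishes at $0$ and outside $(-1,1)$, and
\item an increasing function $\phi\colon\R\to(-1,1)$ with $\Lip(\phi)\le2$,
\end{itemize}
such that, for $g(x)=\phi(x_1)$, every ResNet $\Psi$ with $\|u(T,\cdot)-\Real_a\Psi\|_{L^2([0,1]^d)}\le\eps$
satisfies
\[
 \Param(\Psi)\ge\max\{2d,\,c\,\eps^{-1/6}\}.
\]
For the logistic function and for $\tanh$, the same holds with $\eps^{-1/12}$ in place of $\eps^{-1/6}$.
\end{theorem}

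\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The shortcut and the branch of the first block have at least $d$ parameters each. For the other bound we
may assume that $\eps$ is small.

\emph{Step 1: Stationary solutions.} Fix $\beta\in C_c^\infty((0,1))$ with $\beta=1$ on $[\frac13,\frac23]$. For
a small universal constant $c_0>0$, let $N=\lfloor(c_0/(8\eps))^{1/3}\rfloor$ and
\[
 \phi_\sigma(x)=\tanh x+c_0N^{-3}\sum_{k=0}^{N-1}\sigma_k\beta(Nx-k),\qquad\sigma\in\{-1,1\}^N.
\]
The perturbation of $\tanh$ is supported in $(0,1)$ and has $C^3$-norm $O(c_0)$. Hence $\phi_\sigma$ is an
increasing diffeomorphism onto $(-1,1)$ with $\Lip(\phi_\sigma)\le2$. Let
$f_\sigma=-\frac12\phi_\sigma''\circ\phi_\sigma^{-1}$ on $(-1,1)$, and extend it by zero. It equals $s-s^3$ for
$s\in(-1,1)\setminus(0,\tanh1)$. Moreover, $f_\sigma'\circ\phi_\sigma=-\phi_\sigma'''/(2\phi_\sigma')$ differs from
$1-3\tanh^2$ by $O(c_0)$. Thus $\Lip(f_\sigma)\le3$, and the solution with data $(f_\sigma,\phi_\sigma)$ is
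$u(t,x)=\phi_\sigma(x_1)$.

\emph{Step 2: Many sign patterns.} Suppose that for every $\sigma$ some ResNet $\Psi_\sigma$ with at most $P$
parameters has error at most $\eps$. Let $(V,X')$ be uniform on $[\frac13,\frac23]\times[0,1]^{d-1}$, and put
$x^k=((k+V)/N,X')$. Call $k$ wrong for $\sigma$ if the sign of $(\Real_a\Psi_\sigma)(x^k)-\tanh x_1^k$ differs
from $\sigma_k$, where zero counts as positive. At a wrong index the error is at least $c_0N^{-3}\ge8\eps$.
By Chebyshev's inequality, the expected fraction of wrong indices is at most $3/64<1/20$ for every $\sigma$.
Averaging over $\sigma$ and using Markov's inequality, we can fix $(V,X')$ so that at least half of all
$\sigma$ have at most $N/10$ wrong indices. A Hamming ball of radius $N/10$ has at most $2^{N/2}$ elements.
Hence the networks produce at least $2^{N/2-1}$ sign patterns at the points $x^k$.

\emph{Step 3: Counting.} An architecture is determined by the layer widths, whose sum is at most $P$, and by
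the positions at which blocks end. So there are at most $4^P$ architectures. For each of them, the test
$(\Real_a\Psi)(x)\ge t$ takes $O(P)$ arithmetic operations and comparisons. A class of tests with $O(P)$ real
parameters computed in this way has VC dimension $O(P^2)$ \cite[Theorem~8.4]{AB}. If the VC dimension is at
most $N/20$ for every architecture, Sauer's lemma bounds the total number of patterns by $4^P2^{0.3N}$, and
hence $4^P\ge2^{N/5-1}$. Otherwise $P^2$ is at least a constant multiple of $N$. In both cases
$P\ge c\sqrt N$, which is the assertion.

If the exponential function is allowed as a further operation, the VC dimension is $O(P^4)$
\cite[Theorem~8.14]{AB}. This gives $P\ge cN^{1/4}$ for the logistic function and for $\tanh$.
\end{proof}

The data in Theorem~\ref{thm:lower} are $1$-monotone and satisfy the hypotheses of~\cite[Theorem~5.1(ii)]{MS}.
The function which equals $3r^2-2r^3$ on $[0,1]$ and is constant on either side is piecewise polynomial and
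admissible in the sense of~\cite{MS}. Thus the exponent $1/6$ in Theorem~\ref{thm:main}(ii) cannot be lowered
for any $J$, and Theorem~\ref{thm:main}(i) is sharp for $J=1$.

\section{Consequences and examples}

\begin{remark}[Allen--Cahn and pricing equations]
The truncation $f(s)=(s-s^3)\one_{\{|s|\le1\}}$ is piecewise smooth. For the example
$g(x)=\tanh\langle\alpha,x\rangle$ of~\cite[Remark~6.1]{MS}, Theorem~\ref{thm:main}(iii) lowers the bound from
$C_\xi d^{4+\xi}\eps^{-(3+\xi)}$ to $2d+C_\xi\eps^{-\xi}$. The theorem also applies when the solution crosses the
kinks of $f$, and it requires no transversality at the crossings. An example is the default-risk
nonlinearity $f(s)=-\lambda\max\{s,0\}$ with a bounded sign-changing payoff on $J$ baskets.
\end{remark}

\begin{remark}[Monotone ridge sums]
Let $G$ be nondecreasing in each argument, and let the $\alpha_j$ be nonzero with
$\langle\alpha_i,\alpha_j\rangle\ge0$ for all $i,j$. The unit vector $e$ in the direction of
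$\sum_j\alpha_j/|\alpha_j|$ satisfies $\langle\alpha_j,e\rangle\ge|\alpha_j|/J$. Hence $g$ is $(1/J)$-monotone, and
Theorem~\ref{thm:main}(ii) applies for every Lipschitz $f$, uniformly in the directions.
\end{remark}

\begin{remark}[General measures]
The Lebesgue measure enters the proof of Theorem~\ref{thm:main} only through~\eqref{eq:tail}. It may be
replaced by any probability measure $\nu$ for which there are $x_0\in\R^d$ and $C_0>0$ with
$\nu(|\langle e,x-x_0\rangle|>t)\le C_0e^{-t/C_0}$ for all unit vectors $e$ and all $t>0$. The constant $C$ then
also depends on $C_0$.
\end{remark}

\begin{remark}[The weights]\label{rem:weights}
We give no bound on the size or the precision of the weights. Propositions~\ref{prop:general}
and~\ref{prop:monotone} store many bits in single weights, and Theorem~\ref{thm:lower} allows for this. If the
table in Proposition~\ref{prop:monotone} is stored entry by entry, using Lemma~\ref{lem:prog}(b), the same proof
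gives the exponent $1/3$, again for every $J$. Proposition~\ref{prop:smooth} uses no such storage.
\end{remark}

\section{Conclusion}

For ridge data, the dimension and the accuracy contribute additively to the size of a ResNet approximation
of~\eqref{eq:pde}, and the contribution of the dimension is linear. The exponent of $\eps^{-1}$ is always below
$2$. It is $1/6$ for monotone data, which is optimal, and it is arbitrarily small for piecewise smooth
nonlinearities. The optimal exponent for general data with $J\ge2$ remains to be found, and so does the
exact value between $1/12$ and $1/6$ for monotone data and the logistic activation.

\appendix

\section{Proofs of the parabolic inputs}\label{app:pde}

Let $\mathcal H=\partial_t-\frac12\Delta$, and let $E(t,y)=(2\pi t)^{-J/2}e^{-|y|^2/(2t)}\one_{\{t>0\}}$ be its
fundamental solution. The function $E$ is smooth away from the origin of $\R^{1+J}$.

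\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\chi\colon\R^{1+J}\to[0,1]$ be smooth, supported in the open unit ball, and equal to $1$ near the origin.
Then $\mathcal H(\chi E)=\delta_0-k_0$, where $k_0$ is smooth and supported in $[0,1]\times[-1,1]^J$. The function
$w$ solves $\mathcal Hw=r^2f(w)$ in the sense of distributions for $t>-T/r^2$. Convolution with $\chi E$ gives
\[
 w=k_0*w+r^2(\chi E)*f(w)\qquad\text{for }t>1-T/r^2.
\]
Both sides are continuous, so the identity holds pointwise on $D_n$. The function $h=k_0*w$ satisfies the
stated bounds, because $|w|\le B_*$ on $D_{n+1}$.

In the other convolution, use the coordinates $Z=(\varrho^2\omega_0,\varrho\omega')$, where $\varrho\in[0,1]$ and
$\omega=(\omega_0,\omega')$ lies in the unit hemisphere $\{\omega_0\ge0\}$. The volume element is
$\varrho^{J+1}(1+\omega_0^2)\,d\varrho\,d\omega$, and $E(Z)=\varrho^{-J}E(\omega)$. Hence $\chi E\,dt\,dy$ becomes
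$\varrho\,\chi(Z)E(\omega)(1+\omega_0^2)\,d\varrho\,d\omega$, which has a smooth density. Parametrizing the hemisphere
by spherical angles gives $Q_0$, $\kappa$, and $Z$. Finally, $\int\kappa=\int\chi E\in(0,1]$.
\end{proof}

We use the following classical interior estimate; see~\cite[Chapter~VII]{Lieb} and, for the embedding,
\cite[Lemma~II.3.3]{LSU}. Let $J+2<p<\infty$ and $0<\varrho'<\varrho$. Let $\varphi$ be a smooth solution of
\begin{equation}\label{eq:linear}
 \partial_t\varphi-\sum_{i,j}a_{ij}\partial_{ij}\varphi-\sum_lb_l\partial_l\varphi=H\qquad\text{on }D_\varrho,
\end{equation}
where the coefficients are bounded and $(a_{ij})$ is uniformly elliptic and uniformly continuous. Then
\begin{equation}\label{eq:Wp}
 \|\varphi\|_{W^{2,1}_p(D_{\varrho'})}\le K\big(\|\varphi\|_{L^p(D_\varrho)}+\|H\|_{L^p(D_\varrho)}\big).
\end{equation}
The constant $K$ depends only on $J,p,\varrho,\varrho'$, the bounds on the coefficients, the ellipticity constant,
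and the modulus of continuity. The left-hand side controls the parabolic H\"older norms of $\varphi$ and
$\nabla\varphi$ with any exponent less than $1-(J+2)/p$.

\begin{proof}[Proof of Lemma~\ref{lem:level}]
\emph{Step 1: Smoothing.} Replace $f$ by a mollification $\tilde f$ and $G$ by $\tilde G=P_\tau G$. This preserves
the Lipschitz constant, the bound on $G$, and the monotonicity, and we may assume $|\tilde f(0)|\le B+1$.
Iterating~\eqref{eq:mild} shows that $v(T,\cdot)$ changes by at most
$e^{LT}(P_T|G-\tilde G|+T\|f-\tilde f\|_\infty)$. This can be made smaller than $\eps$ on $z_0+[-1,1]^J$. We may
therefore assume that $f$ and $v$ are smooth and that $v$ has bounded derivatives on $[0,T]\times\R^J$. No
constant below depends on the smoothing.

\emph{Step 2: The size of the gradient.} A directional derivative of $v$ solves
$\mathcal H(\partial_ev)=f'(v)\partial_ev$, and $|f'|\le L$. If $|e-e_J|\le\vartheta$, its initial value is
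nonnegative, and the comparison principle gives
$e^{-LT}P_t\partial_eG\le\partial_ev(t)\le e^{LT}P_t\partial_eG$ for $t\le T$. Put $q(t)=P_t\partial_JG=\partial_JP_tG$.
It follows that
\begin{equation}\label{eq:cone}
 \vartheta|\nabla v|\le\partial_Jv,\qquad e^{-LT}q\le\partial_Jv\le e^{LT}q,\qquad0\le q(t)\le Bt^{-1/2}.
\end{equation}
For $t\in[T/2,T]$ we have $q(t)=E(t-T/4,\cdot)*q(T/4)$ and
$|\nabla_{t,y}E(t-T/4,y)|\le C(1+|y|^2)E(t-T/4,y)$. H\"older's inequality and the bound on $q(T/4)$ yield
\[
 |\nabla_{t,z}q|\le C\Big(P_{t-T/4}\big[q(T/4)^{1/(1-\xi)}\big]\Big)^{1-\xi}\le Cq^{1-\xi}.
\]
Hence $(q+\eps)^\xi$ is $C$-Lipschitz on $[T/2,T]\times\R^J$. Let $\lambda=q(T,z_0)+\eps$. Since
$r=\eps^{2\xi}\le\eps^\xi\lambda^\xi$ and $\eps$ is small, we have $\lambda/2\le q+\eps\le2\lambda$ at all points
$(T+r^2t,z_0+ry)$ with $(t,y)\in D_1$.

If $\lambda\le4\eps$, then $|\nabla v|\le C\eps$ at these points by~\eqref{eq:cone}. The lemma then holds with
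$v_0=v(T,z_0)$, $v_1=0$, and $\psi(y',s)=s$. From now on let $\lambda>4\eps$, so that $\lambda/4\le q\le2\lambda$ at
these points.

\emph{Step 3: Normalization.} Let $\bar v$ solve $\bar v'=f(\bar v)$ with $\bar v(T)=v(T,z_0)$, and put
\[
 w(t,y)=\frac{v(T+r^2t,z_0+ry)-\bar v(T+r^2t)}{r\lambda}.
\]
Then $w(0,0)=0$, and $1/C\le\partial_Jw\le|\nabla w|\le C$ on $D_1$. Moreover, $\mathcal Hw=F(t,w)$, where
\[
 F(t,s)=\frac r\lambda\Big[f\big(\bar v(T+r^2t)+r\lambda s\big)-f\big(\bar v(T+r^2t)\big)\Big]
\]
satisfies $F(t,0)=0$ and $|\partial_sF|\le L$. Fix $p>(J+2)/\xi$. The functions $\partial_iw$ and
$\mathcal H(\partial_iw)$ are bounded on $D_1$. By~\eqref{eq:Wp}, the parabolic $(1-\xi)$-H\"older norms of $\nabla w$
and $\nabla^2w$ on $D_{1/2}$ are at most $C$. The equation gives $|\partial_tw|\le C+L|w|$ there, so $w$ and
$\partial_tw$ are bounded by $C$ on $D_{1/2}$ by Gr\"onwall's inequality.

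Thus $w$ is $C$-Lipschitz on $D_{1/2}$, vanishes at the origin, and satisfies $\partial_Jw\ge1/C$. For a small
constant $\rho$ and all $(t,y',s)\in D_{2\rho}$, the equation $w(t,y',\psi)=s$ therefore has a unique solution
$\psi=\psi(t,y',s)\in(-\frac12,\frac12)$. By the implicit function theorem, $\psi$ is smooth,
$\partial_s\psi\ge1/C$, and the parabolic $(1-\xi)$-H\"older norms of $\nabla\psi$ and $\nabla^2\psi$ are at most $C$,
as is $|\partial_t\psi|$. Here $\nabla$ refers to the variables $(y',s)$, and $s$ is the $J$th of them.

\emph{Step 4: Tangential derivatives.} Apply $\mathcal H$ to the identity $\psi(t,y',w(t,y))=y_J$, and use
$\partial_Jw=1/\partial_s\psi$ and $\partial_iw=-\partial_i\psi/\partial_s\psi$ for $i<J$. This gives
\begin{equation}\label{eq:hodo}
 \partial_t\psi=\sum_{i,j}a_{ij}(\nabla\psi)\,\partial_{ij}\psi-F(t,s)\,\partial_s\psi,
\end{equation}
where the symmetric matrix $(a_{ij}(\pi))$ is defined for $\pi=(\pi',\pi_J)$ with $\pi_J>0$ by
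\[
 2\sum_{i,j}a_{ij}(\pi)\zeta_i\zeta_j=\Big|\zeta'-\frac{\zeta_J}{\pi_J}\pi'\Big|^2+\frac{\zeta_J^2}{\pi_J^2}.
\]
By Step~3, the coefficients $a_{ij}(\nabla\psi)$ are uniformly elliptic and H\"older continuous. The point
of~\eqref{eq:hodo} is that $F$ does not depend on $y'$. Differentiating in $y'$ produces no derivative of $f$.

Let $\rho_k=(1+2^{-k})\rho$. We claim that $\|\partial_{y'}^\beta\psi\|_{W^{2,1}_p(D_{\rho_k})}\le C_k$ for all
multi-indices $\beta$ with $|\beta|\le k$. This implies that $\nabla\partial_{y'}^\beta\psi$ is bounded on
$D_{\rho_k}$. The case $k=0$ is contained in Step~3. Let $|\beta|=k\ge1$, and assume the claim for $k-1$. Then
$\varphi=\partial_{y'}^\beta\psi$ is bounded on $D_{\rho_{k-1}}$. Differentiating~\eqref{eq:hodo} shows that $\varphi$
solves~\eqref{eq:linear} with leading coefficients $a_{ij}(\nabla\psi)$ and with the bounded coefficients
\[
 b_l=\sum_{i,j}(\partial_{\pi_l}a_{ij})(\nabla\psi)\,\partial_{ij}\psi-F(t,s)\one_{\{l=J\}}.
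\]
The right-hand side $H$ is a finite sum of products. Each product consists of a derivative of some $a_{ij}$
evaluated at $\nabla\psi$, of components of $\nabla\partial_{y'}^{\beta'}\psi$ with $|\beta'|<k$, and of exactly one
entry of $\nabla^2\partial_{y'}^{\beta''}\psi$ with $|\beta''|<k$. The last factor is bounded in $L^p$ and the
others are bounded uniformly. So $\|H\|_{L^p(D_{\rho_{k-1}})}\le C_k$, and~\eqref{eq:Wp} proves the claim.

The restriction of $\psi$ to $t=0$ now satisfies~(a). Choose the constant $\rho'\le\rho$ so small that
$|w(0,y)|\le\rho$ on $[-\rho',\rho']^J$. Then~(b) holds with $s=w(0,y)$, $v_0=v(T,z_0)$, and $v_1=r\lambda$.
\end{proof}

\section{Proof of the lemma on listable families}\label{app:list}

In this appendix the constants may depend on the families, the boxes, and $\eta$, but not on $\delta$ or on the
individual function. We call a set of polynomials \emph{moderate} if, for such a constant $K$, all degrees are at
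most $K$ and all coefficients have modulus at most $\delta^{-K}$.

We use one standard fact from real algebraic geometry~\cite[Chapters~11 and~16]{BPR}. Given $s\ge1$ real
polynomials of degree at most $D$, a box in $\R^m$ can be partitioned into at most $Cs^c$ connected sets on
each of which all of them have constant sign. Each set is described by a Boolean formula of length at most
$Cs^c$ in polynomial inequalities of degree at most $C$. Here $C$ depends only on $m$ and $D$, and $c$ depends
only on $m$. We call these sets \emph{cells}.

The next lemma locates roots from a net of starting points around the critical points, as in~\cite{Jer}.

\begin{lemma}[Listing the roots]\label{lem:roots}
Let $n\in\N$ and $\eta>0$. For every $\delta\in(0,\frac12]$ there is a moderate set $\mathcal S$ of at most
$C\delta^{-\eta}$ complex polynomials in $\mathbf c=(c_0,\dots,c_{n-1})$ with the following property. If
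$\max_i|c_i|\le1/\delta$, then every complex root of $P(y)=y^n+\sum_{i<n}c_iy^i$ lies within $\delta$ of
$\varrho(\mathbf c)$ for some $\varrho\in\mathcal S$. The constants depend only on $n$ and $\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:roots}]
We use induction on $n$. For $n=1$ take $\mathcal S=\{-c_0\}$. Let $n\ge2$. We may assume that $\eta\le\frac12$
and that $\delta$ is small, and it suffices to find at most $C\delta^{-7\eta}$ polynomials. The induction
hypothesis, applied to $P'/n$ with $\delta^2$ in place of $\delta$, gives a moderate set $\mathcal S'$ of at most
$C\delta^{-2\eta}$ polynomials in $\mathbf c$ which locate every critical point of $P$ within $\delta^2$.

Let $\tau=\delta^\eta$. Choose a subset $\mathcal N$ of the annulus $\delta^n\le|\lambda|\le\delta^{-n}$, with at most
$C\tau^{-2}\ln(1/\delta)$ elements, which approximates every point of the annulus with relative error at most
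$\tau$. For $\varrho\in\mathcal S'$ and $\lambda_1,\lambda_2\in\mathcal N$, apply the map $y\mapsto y-P(y)/\lambda_2$
exactly $\lceil6/\eta\rceil$ times to $\varrho(\mathbf c)+\lambda_1$. The result is a polynomial in $\mathbf c$. Let
$\mathcal S$ consist of these polynomials and of $\mathcal S'$. This set is moderate and has at most
$C\delta^{-7\eta}$ elements.

Let $y_*$ be a root, let $z_1,\dots,z_{n-1}$ be the critical points, with $z_1$ nearest to $y_*$, and put
$\Delta=|y_*-z_1|$. If $\Delta\le\delta/2$, an element of $\mathcal S'$ locates $y_*$ within $\delta$. Let
$\Delta>\delta/2$. All roots and critical points have modulus at most $2/\delta$. So both $y_*-z_1$ and
$P'(y_*)=n\prod_k(y_*-z_k)$ lie in the annulus. Choose $\lambda_1,\lambda_2\in\mathcal N$ which approximate these
two numbers, and choose $\varrho\in\mathcal S'$ with $|\varrho(\mathbf c)-z_1|\le\delta^2\le\tau\Delta$. The starting
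point $\varrho(\mathbf c)+\lambda_1$ then lies in the disc $|y-y_*|\le2\tau\Delta$. On this disc,
\[
 \frac{P'(y)}{\lambda_2}=\frac{P'(y_*)}{\lambda_2}\prod_{k=1}^{n-1}\Big(1+\frac{y-y_*}{y_*-z_k}\Big)=1+O(\tau).
\]
Each step therefore multiplies the distance to $y_*$ by at most $C\tau\le\tau^{1/2}$. The final distance is at most
$2\tau\Delta\delta^3\le8\delta^2\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
To prove that a family is listable, it suffices to find, for all small $\eta$, moderate lists with at most
$C\delta^{-c\eta}$ elements and error at most $C\delta^{1-c\eta}$, where $c$ does not depend on $\eta$. Indeed, one
may then replace $\delta$ by a small constant multiple of $\delta^2$ and decrease $\eta$.

\emph{Step 1: Proof of \textup{(a)} and \textup{(b)}.} For~(a), take the Taylor polynomials of degree
$k=\lceil m/\eta\rceil$ at the points of a grid of mesh $\delta^{1/k}$. For sums and products, take the pairwise sums
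and products of the two lists. By~(a), applied to each piece, the single function $f$ is listable on every
compact interval. If $|F(x)-q(x)|\le\delta$, then $q(x)$ lies in a fixed interval, on which $f$ is Lipschitz. So
$|f(F(x))-p(q(x))|\le C\delta$ for some $p$ in the list of $f$. The compositions $p\circ q$ form the required list.

\emph{Step 2: One polynomial per cell.} After an affine change of the last coordinate, let $Q=Q'\times[0,1]$, and
write $x=(x',y)$. Let $F$ belong to a listable family, and let $\mathcal Q$ be a list for $F$ with error $\delta$,
with $N\le K\delta^{-\eta}$ elements, and with degrees at most $K$. Put
\[
 \mathcal T=\{q-q'-\delta(3+y^{K+1}):q,q'\in\mathcal Q\}.
\]
We claim the following.
\begin{quote}
$(*)$ If $S\subset Q$ is connected and every member of $\mathcal T$ has constant sign on $S$, then some
$q\in\mathcal Q$ satisfies $|F-q|\le4N\delta$ on $S$.
\end{quote}
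The inequality $|q-q'|\le\delta(3+y^{K+1})$ holds either everywhere on $S$ or nowhere on $S$. Join $q$ and $q'$ by an
edge in the first case. For each component $\mathcal K$ of this graph, let $S_{\mathcal K}$ be the set of $x\in S$
with $\min_{q\in\mathcal K}|F(x)-q(x)|\le\delta$. These sets cover $S$, and they are closed in $S$ because $F$ is
continuous. They are disjoint, since two polynomials which are both within $\delta$ of $F$ at one point are joined
by an edge. As $S$ is connected, $S_{\mathcal K}=S$ for one component $\mathcal K$. Any two members of $\mathcal K$
differ by at most $4(N-1)\delta$ on $S$, which proves~$(*)$.

Applying $(*)$ to the cells of $\mathcal T$ gives a partition into at most $C\delta^{-c\eta}$ sets with error at most
$C\delta^{1-\eta}$. After the reparametrization described at the beginning of the proof, this is~(d).

\emph{Step 3: Proof of \textup{(c)}.} We may assume that the integration is over $y$. For $P\in\mathcal T$, the
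polynomial $-P/\delta$ is monic of degree $K+1$ in $y$. Its coefficients are polynomials in $x'$ which are bounded
by $\delta^{-K'}$ on $Q'$ for some constant $K'\ge1$. Apply Lemma~\ref{lem:roots} with $(\delta^{K'},\eta/K')$ in place
of $(\delta,\eta)$, substitute these coefficients, and take real parts. We obtain a moderate set $\mathcal S$ of at
most $CN^2\delta^{-\eta}\le C\delta^{-3\eta}$ real polynomials in $x'$ such that all zeros in $Q$ of all members of
$\mathcal T$ lie in the slabs
\[
 \{(x',y):|y-\varrho(x')|\le\delta\},\qquad\varrho\in\mathcal S.
\]
Let $\mathcal E=\{0,1\}\cup\{\varrho\pm\delta:\varrho\in\mathcal S\}$, and partition $Q'$ into cells for the pairwise
differences of the members of $\mathcal E$. There are at most $C\delta^{-c\eta}$ cells, where $c$ depends only on $m$.

Fix a cell $S'$, and identify members of $\mathcal E$ which agree on $S'$. Those with values in $[0,1]$ can be ordered
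as $0=e_0<e_1<\dots<e_k=1$ on all of $S'$. Each band $\{(x',y):x'\in S',\ e_{i-1}(x')<y<e_i(x')\}$ is connected, and
it is either contained in a slab or disjoint from all slabs. Over any $x'\in S'$, the bands of the first kind have
total height at most $2\delta|\mathcal S|$. On a band of the second kind no member of $\mathcal T$ vanishes, so $(*)$
gives $q_i\in\mathcal Q$ with $|F-q_i|\le4N\delta$ on that band. Summing over the bands of the second kind, we obtain
\[
 \Big|\int_0^1F(x',y)\,dy-\sum_i\int_{e_{i-1}(x')}^{e_i(x')}q_i(x',y)\,dy\Big|
 \le4N\delta+2\delta|\mathcal S|\sup|F|\le C\delta^{1-3\eta}\qquad(x'\in S').
\]
The sum is a polynomial in $x'$. These polynomials, one for each cell, form a moderate list of the required size.
The integrals are continuous and uniformly bounded, so they form a listable family.
\end{proof}

\end{document}
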